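\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\iw}{i\omega_k}
\newcommand{\yref}{y_{\mathit{ref}}}
\newcommand{\yhat}{\hat{y}_{\mathit{ref}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\newtheorem*{RORP}{The Robust Output Regulation Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Reduced Order Internal Models via Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laakkonen and Paunonen characterized the stabilizing controllers that track a
finite sum of sinusoids robustly within a prescribed class of plants. In their
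theorem the plants are analytic at the frequencies of the signal, and the
controller has poles of arbitrary orders there. We give a short proof of the
whole theorem by taking a residue in the feedback equation. The same argument
gives their lower bound for the size of the internal model without assuming
simple poles or invertible plants. An example with one input, two outputs, and
a double pole illustrates the result.
\end{abstract}

\maketitle

\section{Introduction}

A regulator is a feedback controller that makes the output of a plant approach
a prescribed reference signal. By the internal model principle of Francis and
Wonham~\cite{FW75} and Davison~\cite{Dav76}, a regulator that withstands all
small changes in a plant with $p$ outputs needs $p$ copies of the dynamics of
the signal. Fewer copies may suffice when the plant is known to stay in a
smaller class $\Ops$. Such \emph{reduced order internal models} were studied in
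the state space by Paunonen and Pohjolainen~\cite{PP13,PP14}, and in the
frequency domain by Laakkonen and Paunonen~\cite{LP16,LP18}.

This paper gives a simpler proof of the main theorem of~\cite{LP18}, which is
Theorem~3.1 in the arXiv version. The reference signal is
\begin{equation}\label{eq:yref}
  \yref(t)=\sum_{k=1}^q a_ke^{\iw t},
\end{equation}
where the $\omega_k$ are real and distinct and $a_k\in\C^p\setminus\{0\}$. The
plants $\Pt\in\Ops$ are analytic at the points $\iw$, and the controller $C$
has a pole of some order $q_k\geq1$ at $\iw$. The theorem says that if $C$
stabilizes $\Pt$, then it regulates $\Pt$ exactly when, for each $k$, a block
Toeplitz system formed from the Laurent coefficients of $I-\Pt C$ at $\iw$ has
a solution. It also gives simpler forms of this condition for $q_k=1$ and for
invertible $\Pt(\iw)$.

The proof in~\cite{LP18}, the only one known to us for general $q_k$, works
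with coefficients. It expands $(I-\Pt C)^{-1}$ in a Taylor series and derives
two families of convolution identities. One family gives sufficiency after a
double sum is rearranged, and the other gives necessity. The invertible case is
then treated by factoring the Toeplitz matrix.

Our proof needs none of these steps. We feed the controller with functions that
are analytic at $\iw$, keep the outputs that have at most a simple pole there,
and collect their residues in a subspace $\V_k(C)$. Three short implications
show that, for a stabilized plant, both regulation at the frequency $\omega_k$
and the Toeplitz condition are equivalent to
\[
  a_k\in\Pt(\iw)\V_k(C).
\]
The two special cases can be read off from this formula. Since $\V_k(C)$ does
not depend on the plant, the formula also gives the rank bounds
of~\cite[Thm.~3.2(i),(ii)]{LP18} for controllers that stabilize all of $\Ops$,
with no assumption on $q_k$ or on the invertibility of $\Pt(\iw)$. The
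controller constructions of~\cite{LP18}, and the optimality of the bounds
deduced from them, are separate results that we do not treat.

The ideas we use have precedents. Decomposing the reference signal by the
feedback equation, and conversely multiplying such a decomposition by a stable
closed-loop matrix, is the method of Laakkonen and
Quadrat~\cite[Lem.~3.1]{LQ17} and of Laakkonen~\cite[Thm.~4.4]{Laa22}. The
first of these results concerns scalar plants and the second robustness with
respect to all stabilized plants, so both describe full internal models. We
apply the method at one frequency and to one vector. The link between block
Toeplitz matrices and the local pole structure of a matrix function is
classical~\cite{VDV79}, and $\V_k(C)$ is a version of the space of pole
vectors, cf.~\cite{BGR90}. In the state space, robustness tests that use the
plant only through its transfer function at the frequencies of the signal
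appear in~\cite{PP13,PP14}. For finite-dimensional systems, Cevik and
Schumacher~\cite{CS97} expressed regulation as an interpolation condition on
subspaces. Our proofs do not rely on any result from these works.

\section{The Robust Output Regulation Problem}

We recall the setting of~\cite{LP18}. A matrix function is \emph{stable} if its
entries belong to $H_\infty$, that is, if they are analytic and bounded in the
open right half plane $\C_+$. Transfer functions are meromorphic in $\C_+$.
Such a function is analytic or meromorphic \emph{at} $\iw$ if it has a
continuation with that property to a disc centered at $\iw$. The range of a
matrix $A$ is $\ran(A)$, and $\col(x_1,\ldots,x_n)$ is the column with blocks
$x_1,\ldots,x_n$.

\subsection{The Class $\Ops$ of Plants}

The class $\Ops$ is any set of $p\times r$ transfer functions that contains the
nominal plant $P$ and whose members are analytic at
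$i\omega_1,\ldots,i\omega_q$. The plants need not be stable, rational, or
square.

\subsection{Robust Regulation for the Class $\Ops$}

The controller is
\begin{equation}\label{eq:C}
  C(s)=\sum_{k=1}^q\sum_{n=1}^{q_k}\frac{C^{(k)}_{-n}}{(s-\iw)^n}+C_0(s),
\end{equation}
with $q_k\geq1$, $C^{(k)}_{-n}\in\C^{r\times p}$, $C^{(k)}_{-q_k}\neq0$, and
$C_0$ analytic at every $\iw$. It \emph{stabilizes} $\Pt$ if
$S=(I-\Pt C)^{-1}$ exists and the closed-loop matrix
\[
  \begin{bmatrix} S & S\Pt\\ CS & I+CS\Pt\end{bmatrix}
\]
is stable. It \emph{regulates} $\Pt$ if the error $\hat e=S\yhat$ is stable,
where
\[
  \yhat(s)=\sum_{k=1}^q\frac{a_k}{s-\iw}
\]
is the Laplace transform of~\eqref{eq:yref}.

\begin{RORP}
Find a controller~\eqref{eq:C} that stabilizes $P$ and regulates each
$\Pt\in\Ops$ that it stabilizes.
\end{RORP}

\section{Characterization of Robustness by Residues}

Let $F$ be a matrix function with $p$ columns and a pole of order at most $q_k$
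at $\iw$. Consider the $\C^p$-valued functions $z$ that are analytic at $\iw$
and for which $Fz$ has at most a simple pole at $\iw$. The residues of these
products $Fz$ at $\iw$ form a linear space, which we denote by $\V_k(F)$.

To express this definition in coordinates, let $F_n$ be the Laurent
coefficients of $F$ at $\iw$ and put
\[
  T_k(F)=\begin{bmatrix}
    F_{-q_k} & 0 & \cdots & 0\\
    F_{1-q_k} & F_{-q_k} & \cdots & 0\\
    \vdots & \vdots & \ddots & \vdots\\
    F_{-1} & F_{-2} & \cdots & F_{-q_k}
  \end{bmatrix}.
\]
If $z(s)=z_1+(s-\iw)z_2+\cdots$ and $\mathbf z=\col(z_1,\ldots,z_{q_k})$, then
the blocks of $T_k(F)\mathbf z$ are the coefficients of
$(s-\iw)^{-q_k},\ldots,(s-\iw)^{-1}$ in $Fz$. Thus
\begin{equation}\label{eq:coord}
  v\in\V_k(F)\quad\Longleftrightarrow\quad
  T_k(F)\mathbf z=\col(0,\ldots,0,v)\ \text{ is solvable.}
\end{equation}

The next statement is \cite[Thm.~3.1]{LP18} with the
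condition~\eqref{eq:residue} added.

\begin{theorem}\label{thm:main}
Let $C$ be a controller of the form~\eqref{eq:C}.
\begin{enumerate}[\upshape(i)]
\item Suppose that $C$ stabilizes $\Pt\in\Ops$. Then $C$ regulates $\Pt$ if and
only if
\begin{equation}\label{eq:toeplitz}
  T_k(I-\Pt C)\,\mathbf z=\col(0,\ldots,0,a_k)
\end{equation}
has a solution for every $k\in\{1,\ldots,q\}$. For each $k$, the solvability
of~\eqref{eq:toeplitz} is equivalent to
\begin{equation}\label{eq:residue}
  a_k\in\Pt(\iw)\V_k(C).
\end{equation}
When $q_k=1$, it is equivalent to
\begin{equation}\label{eq:simple}
  a_k\in\ran\bigl(\Pt(\iw)C^{(k)}_{-1}\bigr).
\end{equation}
When $r=p$ and $\Pt(\iw)$ is invertible, it is equivalent to the solvability of
\begin{equation}\label{eq:invertible}
  T_k(C)\,\mathbf z=\col\bigl(0,\ldots,0,\Pt(\iw)^{-1}a_k\bigr).
\end{equation}
\item Suppose that $C$ stabilizes $P$. Then $C$ solves the robust output
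regulation problem for $\Ops$ if and only if~\eqref{eq:toeplitz} has a solution
for every $k$ and every $\Pt\in\Ops$ stabilized by $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ stabilize $\Pt\in\Ops$, and write $X=I-\Pt C$, $S=X^{-1}$, and
$\hat e=S\yhat$. By Cramer's rule, $S$, $CS$, and $\hat e$ are meromorphic at
each $\iw$. A pole at $\iw$ makes a function unbounded in $\C_+$, so the stable
functions $S$ and $CS$ are analytic at $\iw$. Likewise, since $\hat e$ is
analytic in $\C_+$ and bounded away from the points $\iw$, it is stable if and
only if it is analytic at each of them.

Fix $k$. From here on, analyticity, poles, and residues refer to the point
$\iw$. We show that the following are equivalent:
\[
  \text{(a) $\hat e$ is analytic,}\qquad
  \text{(b) $a_k\in\Pt(\iw)\V_k(C)$,}\qquad
  \text{(c) $a_k\in\V_k(X)$.}
\]

(a)$\Rightarrow$(b). The function $C\hat e=(CS)\yhat$ has at most a simple
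pole, so its residue $v$ lies in $\V_k(C)$. Taking residues in
$\yhat=\hat e-\Pt C\hat e$ gives $a_k=\Pt(\iw)(-v)$.

(b)$\Rightarrow$(c). Choose an analytic $z$ such that $Cz$ has at most a simple
pole, with a residue $v$ satisfying $\Pt(\iw)v=a_k$. Then $X(-z)=\Pt Cz-z$ has
a simple pole with residue $a_k$.

(c)$\Rightarrow$(a). By (c) we have $\yhat=Xz+w$ with $z$ and $w$ analytic.
Hence $\hat e=z+Sw$ is analytic.

By~\eqref{eq:coord}, condition (c) says that~\eqref{eq:toeplitz} is solvable.
If $q_k=1$, then $\V_k(C)=\ran(C^{(k)}_{-1})$, and (b) is~\eqref{eq:simple}. If
$\Pt(\iw)$ is invertible, then (b) reads $\Pt(\iw)^{-1}a_k\in\V_k(C)$, which
by~\eqref{eq:coord} says that~\eqref{eq:invertible} is solvable. This proves
(i), and applying (i) to each stabilized plant in $\Ops$ gives (ii).
\end{proof}

In~\eqref{eq:residue} one subspace has to serve all the plants, and this bounds
the size of the internal model from below.

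\begin{corollary}\label{cor:rank}
Suppose that a controller~\eqref{eq:C} stabilizes and regulates every plant in
$\Ops$, and let $k\in\{1,\ldots,q\}$. Let $\sigma_k$ be the least dimension of
a subspace $\mathcal K\subset\C^r$ such that $a_k\in\Pt(\iw)\mathcal K$ for all
$\Pt\in\Ops$. Then
\[
  \rank\begin{bmatrix}C^{(k)}_{-1}&\cdots&C^{(k)}_{-q_k}\end{bmatrix}
  \geq\dim\V_k(C)\geq\sigma_k.
\]
\end{corollary}

\begin{proof}
The matrix on the left is the last block row of $T_k(C)$, so its range contains
$\V_k(C)$ by~\eqref{eq:coord}. By Theorem~\ref{thm:main}, the choice
$\mathcal K=\V_k(C)$ is admissible in the definition of $\sigma_k$.
\end{proof}

In \cite[Thm.~3.2(i),(ii)]{LP18} this bound on the rank is proved when $q_k=1$,
and when all the matrices $\Pt(\iw)$ are square and invertible.

\begin{remark}
As in~\cite{LP18}, the passage between~\eqref{eq:toeplitz} and its special
forms~\eqref{eq:simple} and~\eqref{eq:invertible} is valid even without
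closed-loop stability. Indeed, (b)$\Rightarrow$(c) did not use stability.
Conversely, let $z$ be analytic and let $Xz$ have a simple pole with residue
$a_k$. Then $Cz$ has at most a simple pole. This is clear if $q_k=1$, and it
follows from $\Pt Cz=z-Xz$ if $\Pt(\iw)$ is invertible. Taking residues in the
same identity gives (b).
\end{remark}

\section{Example}

We apply~\eqref{eq:residue} in a case covered by neither~\eqref{eq:simple}
nor~\eqref{eq:invertible}. Let $\yref(t)=\col(1,1)$, so that $q=1$ and
$\omega_1=0$, and let
\[
  \Pt(s)=\begin{bmatrix}\frac{1}{s+1}\\[.5ex] g(s)\end{bmatrix},\qquad
  C(s)=-\frac{(s+1)(2s+1)}{s^2}\begin{bmatrix}1&0\end{bmatrix}.
\]
The uncertain function $g$ is stable and analytic at $0$. We have
$1-C\Pt=(s+1)^2/s^2$, and therefore
\[
  CS=(1-C\Pt)^{-1}C=-\frac{2s+1}{s+1}\begin{bmatrix}1&0\end{bmatrix}.
\]
Since $\Pt$ and $CS$ are stable and $S=I+\Pt CS$, the controller stabilizes all
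these plants.

For $z(s)=\col(-s,0)$ the product $Cz$ has a simple pole with residue $1$ at
$0$, so $\V_1(C)=\C$. Condition~\eqref{eq:residue} thus asks that $\col(1,1)$
be a multiple of $\col(1,g(0))$. Consequently $C$ regulates $\Pt$ exactly when
$g(0)=1$. This agrees with the explicit formula
\[
  \hat e(s)=\col\left(\frac{s}{(s+1)^2},\
  \frac1s\Bigl(1-\frac{2s+1}{s+1}\,g(s)\Bigr)\right).
\]
The class of plants with $g(0)=1$ is therefore regulated robustly with
$\dim\V_1(C)=1$, although $p=2$.

\section{Conclusions}

We have reproved the characterization of robust controllers in~\cite{LP18}
under its original hypotheses, without expanding the closed-loop transfer
function in a series. For a stabilized plant that is analytic at the
frequencies of the signal~\eqref{eq:yref}, regulation means that each $a_k$ is
the image under $\Pt(\iw)$ of a vector in $\V_k(C)$. The Toeplitz condition,
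its two special forms, and the rank bound all follow from this fact.

\end{document}
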